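\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{coro}{Corollary}
\DeclareMathOperator{\Tr}{Tr}

\title{\LARGE \bf A Short Stability Proof for Policy Gradient Adaptive Control\\ of Linear Systems with Small Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent, Zhao, Eising and D\"orfler state that policy gradient adaptive control keeps a noise-free linear system stable through finitely many unknown switches. They assume a stabilizing initial gain, full-rank data windows, a dwell time of one window, and a small stepsize and small switches. We derive all the conclusions of their theorem from one compactness lemma about a single gradient step. One hypothesis needs a correction: the switches must be small relative to a conditioning factor of the data, which the original proof takes to be one. A scalar example shows that the theorem is false if this factor is omitted. Our smallness thresholds are not explicit, and they depend on the initial cost and the index of the switch. The stability constants are explicit and do not depend on the number of switches.
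\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) can be found by gradient descent on the feedback gain, even though its cost is not convex \cite{fazel,bu}. For an unknown plant, this suggests an adaptive scheme: fit a model to the closed-loop data, and take one gradient step on that model per sample. Stability of such schemes on time-invariant plants is studied in \cite{sforni} and, under the name \textit{policy gradient adaptive control} (PGAC), in \cite{zhao}. The analysis of \cite{zhao} has since been carried over to regularized policy iteration \cite{bhole}.

When the plant switches, old data must be discarded. Rotulo, De Persis and Tesi \cite{rotulo} solve a semidefinite program on a sliding data window. Laurent, Zhao, Eising and D\"orfler \cite{laurent} run PGAC on such a window instead. Their main result \cite[Theorem 1]{laurent} asserts feasibility, sequential strong stability and a state bound across $N$ small switches. Their proof, the only one we know of, uses thirteen auxiliary lemmas, six of which are quoted from \cite{zhao} or proved by reference to it. It bounds the perturbations of the Lyapunov solutions, the gradient and the cost in turn, and absorbs them into the linear convergence rate of exact gradient descent.

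This paper gives a self-contained proof that uses neither a convergence rate nor any of these perturbation bounds. Stability only requires the gain to move slowly inside a sublevel set of the cost. A short step can leave this set only from near its boundary, where the gradient is nonzero and a nearly correct model still gives a descent direction. Compactness makes this observation uniform, and one induction over time finishes the proof.

The statement in \cite{laurent} cannot be proved exactly as printed. It rests on the claim that a certain data matrix has norm at most one, and we show that both this claim and the printed theorem can fail. We therefore keep that norm, called $\gamma$, as a factor in the smallness condition. The case $\gamma=1$ is the one argued in \cite{laurent}, and our proof covers every $\gamma$.

Several ingredients are known. The properties of the cost in Lemma~\ref{lem:cost} are from \cite{fazel,bu}. Robustness of gradient descent to small errors is developed quantitatively, with LQR in view, in \cite{sontag,cui}; our lemma is a qualitative form of that principle. The step from slowly varying covariances to a state bound is due to Cohen et al.\ \cite{cohen18,cohen19}, is also used in \cite{zhao,laurent}, and follows the classical treatment of slowly varying systems \cite{desoer}. Our contribution is the reduction of the switched problem to one lemma, together with the correction.

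Section II recalls the LQR cost. Section III states the algorithm and the stability theorem. Section IV gives examples that justify our changes to the statement, and Section V concludes. The Appendix contains the proofs.

\section{Preliminaries}

We write $\theta=[B,A]$ for the model $x_{t+1}=Ax_t+Bu_t$, where $x_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$. The spectral norm is $\|\cdot\|$ and the Frobenius inner product is $\langle\cdot,\cdot\rangle$. The weights $Q,R\succ0$ are fixed, and
\[
q:=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}.
\]
On the open set $\Omega:=\{(K,\theta):\rho(A+BK)<1\}$, let $\Sigma=\Sigma(K,\theta)$ be the solution of
\begin{equation}\label{eq:lyap}
\Sigma=I+(A+BK)\Sigma(A+BK)^\top ,
\end{equation}
and define
\[
C(K,\theta):=\Tr\big((Q+K^\top RK)\Sigma\big),\quad H(K,\theta):=\Sigma^{1/2}.
\]
Outside $\Omega$ we set $C=\infty$. The gradient $\nabla C$ is taken with respect to $K$. We use only the following standard facts, which are proved in the Appendix for completeness.

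\begin{lemma}[\cite{fazel,bu}]\label{lem:cost}
The cost has these properties.
\begin{itemize}
\item[(a)] On $\Omega$, the maps $\Sigma$ and $C$ are smooth, $\Sigma\succeq I$, and $C\ge q(\|\Sigma\|+\|K\|^2)$.
\item[(b)] For $c<\infty$, the set $\{K:C(K,\theta)\le c\}$ is compact.
\item[(c)] If $\nabla C(K,\theta)=0$, then $K$ minimizes $C(\cdot,\theta)$.
\end{itemize}
\end{lemma}

\section{Policy gradient adaptive control for linear switched systems}

\subsection{Problem formulation and the PGAC method}

The plant has unknown modes $\theta_i=[B_i,A_i]$, $0\le i\le N$, and unknown switching times $t_0\le T_0<\dots<T_{N-1}$. With $T_{-1}:=t_0-L$ and $T_N:=\infty$, it obeys
\begin{equation}\label{eq:plant}
x_{t+1}=A_ix_t+B_iu_t,\qquad T_{i-1}\le t<T_i .
\end{equation}
Here $L\ge n+m$ is the window length, and the $L$ samples before $t_0$ are offline data from mode $0$. Let $\sigma(t)$ be the index of the mode active at time $t$. The $N$ switches are
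\[
\Delta_i:=\theta_{i+1}-\theta_i,\qquad 0\le i<N,
\]
and we put $\Delta_N:=0$. The data windows are
\[
X_t:=[x_{t-L},\dots,x_{t-1}],\quad
D_t:=\begin{bmatrix}u_{t-L}&\cdots&u_{t-1}\\ x_{t-L}&\cdots&x_{t-1}\end{bmatrix}.
\]
Algorithm~\ref{alg} is the method of \cite{laurent}, with probing signal $e_t$. It is \textit{feasible} if $(K_t,\hat\theta_{t+1})\in\Omega$ for all $t\ge t_0$, so that every gradient it calls for exists. Otherwise it halts at the first undefined gradient.

\begin{algorithm}
\caption{Sliding window PGAC \cite{laurent}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} offline data, a gain $K_{t_0}$, a stepsize $\eta\ge0$.
\For{$t=t_0,t_0+1,\dots$}
\State Use the input $u_t=K_tx_t+e_t$ and record $x_{t+1}$.
\State Fit the least-squares model $\hat\theta_{t+1}=X_{t+2}D_{t+1}^\dagger$.
\State Set $K_{t+1}=K_t-\eta\nabla C(K_t,\hat\theta_{t+1})$.
\EndFor
\end{algorithmic}
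\end{algorithm}

The stability notion is that of \cite{cohen18}, normalized as in \cite{laurent}.

\begin{definition}[\textbf{Sequential strong stability}]\label{def}
Let $\kappa\ge1$ and $0<\alpha\le1$. The sequence $K_t$ is $(\kappa,\alpha)$-strongly stable if, for all $t\ge t_0$, we can write $A_{\sigma(t)}+B_{\sigma(t)}K_t=H_tM_tH_t^{-1}$ with $H_t\succ0$ and
\begin{itemize}
\item[(i)] $\|M_t\|\le1-\alpha$, $\|K_t\|\le\kappa$;
\item[(ii)] $\|H_t\|\le\kappa$, $\|H_t^{-1}\|\le1$;
\item[(iii)] $\|H_{t+1}^{-1}H_t\|\le1+\alpha/2$.
\end{itemize}
\end{definition}

\subsection{Closed-loop stability analysis}

We keep the two assumptions of \cite{laurent}.

\begin{assum}\label{ass:rank}
Every window $D_t$, $t\ge t_0$, formed during the run has rank $n+m$.
\end{assum}

\begin{assum}\label{ass:dwell}
$T_{i+1}-T_i\ge L$ for $0\le i<N$.
\end{assum}

Let $S_t$ be the diagonal $0$--$1$ matrix that selects the columns of $D_t$ whose mode differs from that of the first column. The identification error then has an exact expression.

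\begin{lemma}\label{lem:id}
Under Assumptions \ref{ass:rank} and \ref{ass:dwell}, let $D_t$ be a window of the run and let $i=\sigma(t-L)$. Then $\sigma(s)\in\{i,i+1\}$ for $t-L\le s\le t$, and
\[
\hat\theta_t-\theta_i=\Delta_iD_tS_tD_t^\dagger .
\]
\end{lemma}

The error is thus at most $\gamma\|\Delta_i\|$, where
\begin{equation}\label{eq:gamma}
\gamma:=\max\Big\{1,\ \max_t\|D_tS_tD_t^\dagger\|\Big\}
\end{equation}
and $t$ ranges over the windows of the run. At most $N(L-1)$ windows have $S_t\neq0$. Hence $\gamma$ is always finite, and any bound on the condition numbers of these windows is a bound on $\gamma$.

\begin{theorem}[\textbf{Stability in $N$ switches}]\label{thm}
Let $K_{t_0}$ stabilize $(A_0,B_0)$, take any finite $c>C(K_{t_0},\theta_0)$, and put
\[
\kappa:=\sqrt{(c+1)/q},\qquad \alpha:=1/(2\kappa^2).
\]
There are constants $\nu_{2,i}>0$, $0\le i\le N$, each determined by $(A_i,B_i,Q,R)$, $c$ and $i$, with the following property. Suppose that Assumptions \ref{ass:rank} and \ref{ass:dwell} hold, that $\eta\le\nu_1:=\min_i\nu_{2,i}$, and that
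\begin{equation}\label{eq:small}
\gamma\|\Delta_i\|\le\nu_{2,i},\qquad 0\le i<N .
\end{equation}
Then Algorithm~\ref{alg} is feasible, the sequence $K_t$ is $(\kappa,\alpha)$-strongly stable, and for all $t>t_0$,
\begin{equation}\label{eq:state}
\|x_t\|\le\kappa\Big(1-\frac\alpha2\Big)^{t-t_0}\|x_{t_0}\|+\frac{2\kappa}{\alpha}\max_{t_0\le j<t}\|B_{\sigma(j)}e_j\| .
\end{equation}
\end{theorem}

The factor $\gamma$ depends on the run. If a sufficiently exciting probing signal and the switching times are fixed first, it can be absorbed into the thresholds. The conditions then take the form printed in \cite{laurent}.

\begin{coro}[\textbf{Fixed probing signal}]\label{cor}
Fix $\theta_0$, a stabilizing $K_{t_0}$, the offline data, the probing signal, and switching times that satisfy Assumption~\ref{ass:dwell}. Suppose that Assumption~\ref{ass:rank} holds for the reference run, in which $\eta=0$ and all $\Delta_i=0$. Then there is a $\lambda>0$, depending only on these choices and on $Q,R$, such that the conclusions of Theorem~\ref{thm} hold for every run that satisfies Assumption~\ref{ass:rank} and
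\[
\eta\le\min\{\lambda,\nu_1\},\quad \|\Delta_i\|\le\lambda\min\{1,\nu_{2,i}\},\quad 0\le i<N .
\]
\end{coro}

We add three remarks on the scope of these results.

\textbf{Relation to the original statement.} Theorem~\ref{thm} has all the conclusions of \cite[Theorem 1]{laurent}, and its hypotheses differ in two ways. First, \eqref{eq:small} contains $\gamma$. The proof of \cite[Lemma 2]{laurent} deduces $\gamma=1$ from $S_tD_t^\top D_tS_t\preceq D_t^\top D_t$, but this inequality holds only if the selected columns are orthogonal to the others. Second, we record that the thresholds depend on the initial cost and on $i$. The thresholds constructed in \cite{laurent} also depend on the initial cost and the earlier switches, through the cost bounds $\overline C_i$, although the statement there does not list this. Section IV examines both changes.

\textbf{Uniform constants.} The overshoot constant in \cite{laurent} is a product with one factor per mode. Here $\kappa$ and $\alpha$ depend only on $c$ and $q$. The thresholds $\nu_{2,i}$ do not depend on $N$, $L$, the switching times or the probing signal.

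\textbf{Limitations.} Compactness gives the existence of the thresholds, which is what the theorem asserts, but no formula for them. It also gives no rate of convergence to the optimal gain. We do not treat the extension to infinitely many switches in \cite[Corollary 1]{laurent}, which relies on such a rate.

\section{Examples}

In this section $n=m=1$, $Q=R=1$, $t_0=0$ and $\theta_0=[1,0]$, so that mode $0$ is $x_{t+1}=u_t$.

\subsection{The factor $\gamma$ cannot be omitted}

Take any $L\ge2$, $\eta>0$ and $0<\delta<1$. Let the plant switch once, at $T_0=1$, to $\theta_1=[1,\delta]$. Both modes are controllable and stable, and $\|\Delta_0\|=\delta$. Start from $K_0=0$, the optimal gain of mode $0$. Let the offline samples $(u,x)$ be $(0,1)$, then $(1,0)$, then $L-2$ copies of $(1,1)$, so that $x_0=1$. For a parameter $a\in[1/2,2]$, apply
\[
e_0=1,\qquad e_1=1-\delta/a ,
\]
both of which lie in $[-1,1]$.

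The windows $D_0$ and $D_1$ have full rank, so $\hat\theta_1=\theta_0$ and $K_1=0$. The window $D_2$ consists of $L-1$ samples $(1,1)$ with successor $1$, and the sample $(1-\delta/a,1)$ with successor $1+\delta-\delta/a$. It also has full rank, and it is fitted exactly by
\[
\hat\theta_2=[\,1-a,\ a\,].
\]
The identification error $\|\hat\theta_2-\theta_0\|=\sqrt2\,a$ therefore does not shrink with $\delta$.

If $a\ge1$, then $K_1=0$ does not stabilize $\hat\theta_2$, and the algorithm is infeasible. If $a<1$, the step is defined, and the gradient formula in the Appendix gives
\[
K_2=-\frac{2\eta a}{(1-a)(1+a)^2}.
\]
For $a$ close to $1$ we get $|\delta+K_2|>1$, which rules out strong stability. So no positive bounds on $\eta$ and $\|\Delta_0\|$ suffice under Assumptions \ref{ass:rank} and \ref{ass:dwell} alone. For $a=2$, infeasibility persists under small changes of $(e_0,e_1)$. It thus has positive probability under independent Gaussian probing.

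\subsection{Dependence on the initial cost}

Without any switch, $\nabla C(K,\theta_0)=4K/(1-K^2)^2$ for $|K|<1$. For each $\eta>0$, a stabilizing $K_0$ close enough to $1$ is mapped to $K_1<-1$. Hence $\nu_1$ cannot be chosen uniformly over all stabilizing initial gains.

\subsection{Dependence on the index of the switch}

Let $N$ be odd, $\theta_i=[1,2i/N]$, $L=2$ and $K_0=0$, and fix switching times that satisfy Assumption~\ref{ass:dwell}. Choose the offline data and the probing signal so that the state alternates between $0$ and $1$. Each window then holds the samples $(1,0)$ and $(-A_j,1)$ for some $j$, and yields the estimate $\theta_j$. Its condition number is at most $2+A_j^2\le6$, so $\gamma\|\Delta_i\|\le12/N$.

As $\eta\to0$, the finitely many gains computed before the first estimate with $A_j>1$ tend to $0$. The algorithm is therefore infeasible for all small $\eta$. Since $N$ is arbitrary, no single positive threshold in \eqref{eq:small} serves all switches, even for modes in a fixed compact set.

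\section{Conclusions}

Sliding window PGAC preserves stability through finitely many switches, given full-rank windows, a dwell time of one window, a small stepsize, and switches that are small relative to the conditioning of the data. The gradient step is controlled using only smoothness of the cost, compactness of its sublevel sets, and the absence of suboptimal stationary points. The first example suggests a design question: how should one probe so that $\gamma$ stays small across a switch at an unknown time?

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:cost} (Properties of the cost)}

(a) On $\Omega$, equation \eqref{eq:lyap} is a nonsingular linear system whose coefficients are polynomial in $(K,\theta)$, so $\Sigma$ and $C$ are smooth. With $F=A+BK$, we have $\Sigma=\sum_{k\ge0}F^k(F^k)^\top\succeq I$. Hence $C\ge q\Tr\Sigma+q\Tr(K^\top K)$.

(b) By (a), along any sequence in the set, $(K,\Sigma)$ has a convergent subsequence. The limit satisfies \eqref{eq:lyap} with $\Sigma\succeq I$. By Lyapunov's criterion the limiting gain is stabilizing, and by continuity its cost is at most $c$.

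(c) Let $P\succ0$ solve $P=Q+K^\top RK+F^\top PF$, so that $C(K,\theta)=\Tr P$, and put $E=RK+B^\top PF$. Let $F',P',\Sigma'$ belong to another stabilizing gain $K+V$. Subtracting the equations for $P'$ and $P$ gives $P'-P=F'^\top(P'-P)F'+W$, where
\[
W=V^\top E+E^\top V+V^\top(R+B^\top PB)V .
\]
Therefore $C(K+V,\theta)-C(K,\theta)=\Tr(W\Sigma')$. Letting $V\to0$ shows that $\nabla C=2E\Sigma$. If the gradient vanishes, then $E=0$, so $W\succeq0$ and the cost difference is nonnegative. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:id} (Identification error)}

If $i<N$, then $t-L<T_i$ gives $t<T_i+L\le T_{i+1}$, which is the first claim. For $i=N$ that claim is trivial. It follows from \eqref{eq:plant} that $X_{t+1}=\theta_iD_t+\Delta_iD_tS_t$. Multiply on the right by $D_t^\dagger$ and use $D_tD_t^\dagger=I$. \hfill$\blacksquare$

\subsection{Boundedness of the LQR cost over one step}

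In the next lemma, $\theta$ is a reference model, $\hat\theta$ is the estimate, and $\theta',\theta''$ are the plants before and after the step.

\begin{lemma}\label{lem:step}
For every model $\theta$ and all $c,\varepsilon>0$, there is a radius $r=r(\theta,c,\varepsilon)>0$ with the following property. Let $C(K,\theta)<c$ and $0\le\eta\le r$, and let $\hat\theta,\theta',\theta''$ be at distance at most $r$ from $\theta$. Then $K^+:=K-\eta\nabla C(K,\hat\theta)$ and the quantities below are defined, and
\begin{align}
C(K^+,\theta)&<c,\label{eq:stay}\\
C(K,\theta')&<c+\varepsilon,\label{eq:transfer}\\
\|H(K^+,\theta'')^{-1}H(K,\theta')\|&<1+\varepsilon.\label{eq:slow}
\end{align}
\end{lemma}

\begin{proof}
Suppose not. For each $r=1/j$, pick a counterexample $(K_j,\eta_j,\hat\theta_j,\theta_j',\theta_j'')$. By Lemma~\ref{lem:cost}(b), we may pass to a subsequence with $K_j\to\bar K$ and $C(\bar K,\theta)\le c$. The set $\Omega$ is open and contains $(\bar K,\theta)$. So $G_j:=\nabla C(K_j,\hat\theta_j)$ exists for large $j$ and tends to $G:=\nabla C(\bar K,\theta)$, and $K_j^+=K_j-\eta_jG_j\to\bar K$.

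Every pair in \eqref{eq:stay}--\eqref{eq:slow} thus tends to $(\bar K,\theta)$. By continuity, for large $j$ all quantities are defined and \eqref{eq:transfer} and \eqref{eq:slow} hold. It must be \eqref{eq:stay} that fails:
\[
C(K_j,\theta)<c\le C(K_j^+,\theta).
\]
In the limit, $C(\bar K,\theta)=c$. Since $K_j$ has smaller cost, $\bar K$ is not a minimizer, and $G\ne0$ by Lemma~\ref{lem:cost}(c).

For large $j$, the segment from $K_j$ to $K_j^+$ lies in a ball around $\bar K$ of gains that stabilize $\theta$. The mean value theorem gives points $Z_j\to\bar K$ with
\[
0<C(K_j^+,\theta)-C(K_j,\theta)=-\eta_j\langle\nabla C(Z_j,\theta),G_j\rangle .
\]
The inner product tends to $\langle G,G\rangle>0$ and $\eta_j\ge0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm} (State stability)}

Lemma~\ref{lem:cost}(a) gives $c>q$, so $\kappa\ge1$ and $\alpha\le1/2$. Set $c_0:=c$ and
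\[
\varepsilon_i:=2^{-i-1}\alpha,\quad c_{i+1}:=c_i+\varepsilon_i,\quad \nu_{2,i}:=r(\theta_i,c_i,\varepsilon_i).
\]
Then $\varepsilon_i\le\alpha/2$ and $c_i<c+1$ for all $i$.

\textit{Feasibility.} We measure each gain against the oldest mode in the window used to update it. We claim that for every $t\ge t_0$, the gain $K_t$ is defined and
\begin{equation}\label{eq:inv}
C(K_t,\theta_i)<c_i,\qquad\text{where } i=\sigma(t+1-L).
\end{equation}
This holds at $t_0$, where $i=0$. Suppose it holds at $t$. By Lemma~\ref{lem:id} and \eqref{eq:small}, the estimate $\hat\theta_{t+1}$ and all modes active at times $t+1-L,\dots,t+1$ are within $\nu_{2,i}$ of $\theta_i$. So Lemma~\ref{lem:step} applies with parameters $(\theta_i,c_i,\varepsilon_i)$. It shows that $K_{t+1}$ is defined and $C(K_{t+1},\theta_i)<c_i$.

If $\sigma(t+2-L)=i$, this is \eqref{eq:inv} at $t+1$. Otherwise $\sigma(t+2-L)=i+1$, and \eqref{eq:transfer} applied to $K_{t+1}$ gives $C(K_{t+1},\theta_{i+1})<c_{i+1}$. The claim follows, and with it feasibility.

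\textit{Strong stability.} Let $H_t:=H(K_t,\theta_{\sigma(t)})$. In the same application of Lemma~\ref{lem:step}, take $K=K_t$, $\theta'=\theta_{\sigma(t)}$ and $\theta''=\theta_{\sigma(t+1)}$. Then \eqref{eq:slow} gives (iii) of Definition~\ref{def}, and \eqref{eq:transfer} gives
\[
C(K_t,\theta_{\sigma(t)})<c+1=q\kappa^2 .
\]
By Lemma~\ref{lem:cost}(a), $\|K_t\|\le\kappa$ and $I\preceq H_t^2\preceq\kappa^2I$, which proves (ii). Following \cite{cohen18}, put $M_t:=H_t^{-1}(A_{\sigma(t)}+B_{\sigma(t)}K_t)H_t$ and multiply \eqref{eq:lyap} on both sides by $H_t^{-1}$. This gives
\[
M_tM_t^\top=I-H_t^{-2}\preceq(1-2\alpha)I\preceq(1-\alpha)^2I,
\]
which completes (i).

\textit{State bound.} The vector $z_t:=H_t^{-1}x_t$ satisfies
\[
z_{t+1}=H_{t+1}^{-1}H_tM_tz_t+H_{t+1}^{-1}B_{\sigma(t)}e_t .
\]
Since $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$, we obtain
\[
\|z_{t+1}\|\le(1-\alpha/2)\|z_t\|+\|B_{\sigma(t)}e_t\| .
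\]
Iterate this inequality and sum the geometric series. With $\|z_{t_0}\|\le\|x_{t_0}\|$ and $\|x_t\|\le\kappa\|z_t\|$, the result is \eqref{eq:state}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor} (Fixed probing signal)}

Regard the run as a function of $p=(\eta,\Delta_0,\dots,\Delta_{N-1})$. At $p=0$, all windows have full rank, and $(K_t,\hat\theta_{t+1})=(K_{t_0},\theta_0)\in\Omega$ for all $t$. The pseudoinverse is continuous on the open set of matrices of full row rank, and $\nabla C$ is continuous on the open set $\Omega$. By induction, the finitely many iterations up to time $T_{N-1}+L$ are defined and continuous in $p$ near $0$.

All later windows have $S_t=0$, so $\gamma=\gamma(p)$ is continuous at $0$. Choose $\lambda>0$ so small that $\gamma(p)\le1/\lambda$ whenever $\eta\le\lambda$ and all $\|\Delta_i\|\le\lambda$. The hypotheses of the corollary then imply \eqref{eq:small}, and Theorem~\ref{thm} applies. \hfill$\blacksquare$

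\end{document}
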